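# A Short Proof of the Facet Characterization for Multivariate CVaR Cut Generation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In this paper, we revisit a class of valid inequalities that Liu, Küçükyavuz and Noyan introduced for cut generation under *multivariate conditional value-at-risk (CVaR)* constraints. Their setting has $n$ equally likely scenarios, a confidence level $k/n$, and weights in the unit simplex. For $k<n$, they state that an inequality in this class defines a facet exactly when neither of its two benchmark realizations dominates the other. We give a short, self-contained proof of this characterization by projecting out one variable. The proof needs neither a list of affinely independent points nor the dimension of the polyhedron. It also characterizes the facets in this class for any polytope of weights and any set of binary vectors. We show that $k=n$ has to be excluded, and we correct the dimension formula on which the original proof rests. Finally, we give brief proofs of finite convergence and stochastic Pareto optimality for the related *worst-case CVaR* model, assuming a finite probability space, a polytope of weights, and attainment of the optima involved.

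**Keywords:** stochastic programming; multicriteria optimization; conditional value-at-risk; cut generation; mixed-integer programming; facets; projection

## 1. Introduction

Decisions under uncertainty are often judged by several criteria whose relative importance is only partly known. One way to handle this ambiguity is to evaluate a risk measure of the weighted outcome for every weight vector in a given polytope. The resulting family of risk values can enter an optimization model through its *constraints* or through its *objective*. In both cases, a standard solution method generates the relevant weight vectors one at a time, and most of its effort goes into a nonconvex *cut generation problem*.

We begin with the literature on this problem. Noyan and Rudolf (2013) introduce optimization under multivariate CVaR constraints and formulate cut generation as a mixed-integer program. Küçükyavuz and Noyan (2016) develop stronger formulations, and Noyan et al. (2017) extend the model to two stages. Liu et al. (2017) propose a model with a worst-case CVaR objective. For equally likely scenarios, they also strengthen the cut generation formulations of both models with the reformulation-linearization technique of Sherali and Adams (1994).

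The main polyhedral theorem of Liu et al. (2017), and the only result there with a long proof, is their Proposition 3.1, whose facet part is proved as Proposition B.2. It determines which members of a new class of valid inequalities define facets. (Statement numbers refer to their manuscript of May 20, 2017.) The proof first computes the dimension of the polyhedron, then constructs four families of tight points and checks their affine independence. We know of no other proof.

In a related line of work, Davarnia et al. (2017) and Davarnia and Rahimian (2025) obtain convex hull descriptions of bilinear sets over a simplex by aggregating constraints. The behavior of dimensions and facets under projection is studied by Balas and Oosten (1998), and determining the affine hull of the tight points is a standard way of proving facets (Nemhauser and Wolsey, 1988). Our argument uses these last two ideas in an elementary form, and depends on no theorem from these works.

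### 1.1 Our contributions

We give a short proof of the facet characterization. Its main observation is that, for each fixed binary vector, a suitable set of tight points is described by *strict* inequalities, which can be ignored when taking an affine hull. The proof applies to any polytope of weights and any set of binary vectors. Our validity argument, and the use of dominance for necessity, follow Liu et al. (2017). The new part is the proof of sufficiency, where the difficulty lies.

We also make two corrections. First, the characterization fails for $k=n$. Second, for $k<n$, with $d$ criteria and $m$ benchmark realizations, the polyhedron has dimension $nd+m$, rather than the value $n+d+m-1$ given in their Proposition B.1. The original sufficiency proof therefore exhibits too few points, although its conclusion is true for $k<n$.

In addition, we treat the finite convergence and Pareto optimality results of Liu et al. (2017) for the worst-case CVaR model. The convergence proof no longer needs an auxiliary linear program to recover a vertex.

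### 1.2 Outline

Section 2 states and proves the facet characterization. Section 3 considers the worst-case CVaR model, and Section 4 concludes. Appendix A gives the corrected dimension, which is not used in the other proofs.

## 2. Facets for the Multivariate CVaR-constrained Model

We write $[n]=\{1,\dots,n\}$ and denote the unit simplex by $C_f=\{\mathbf c\in\mathbb R^d_+:\sum_j c_j=1\}$. The dimension of a set is the dimension of its affine hull, with $\dim\emptyset=-1$. Larger outcomes are preferred. For $\alpha\in(0,1]$ and a random variable $V$ on a finite probability space,

$$
\mathrm{CVaR}_\alpha(V)=\max_{\eta\in\mathbb R}\Big\{\eta-\tfrac1\alpha\,\mathbb E\big(\max\{\eta-V,0\}\big)\Big\} \tag{1}
$$

(Rockafellar and Uryasev, 2000).

### 2.1 The Cut Generation Set

Let $\mathbf y_1,\dots,\mathbf y_m\in\mathbb R^d$, $m\ge2$, be the realizations of a benchmark vector $\mathbf Y$. For a nonempty set $B\subseteq\{0,1\}^n$ and a nonempty polytope $C\subset\mathbb R^d$, define

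$$
\mathcal S(B,C)=\left\{(\boldsymbol\gamma,\mathbf c,\boldsymbol\beta,\eta,\mathbf w)\ :\ 
\begin{array}{l}
\boldsymbol\beta\in B,\quad \mathbf c\in C,\quad \boldsymbol\gamma=\boldsymbol\beta\mathbf c^\top,\quad \eta\in\mathbb R,\quad \mathbf w\in\mathbb R^m_+,\\[2pt]
\eta\le \mathbf c^\top\mathbf y_l+w_l\quad \forall\, l\in[m]
\end{array}\right\}.
$$

For each fixed $\boldsymbol\beta$, the corresponding part of this set is the sum of a polytope and a polyhedral cone that does not depend on $\boldsymbol\beta$. Hence $\operatorname{conv}(\mathcal S(B,C))$ is a polyhedron.

The set studied by Liu et al. (2017) is $\mathcal S(B_k,C_f)$, where $B_k=\{\boldsymbol\beta\in\{0,1\}^n:\sum_i\beta_i=k\}$. It arises as follows. Suppose that $\mathbf X$ has $n$ equally likely realizations and $\alpha=k/n$. Then minimizing $\mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf X)-\mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf Y)$ over $C$ amounts to minimizing a linear function over $\mathcal S(B_k,C)$. The vector $\boldsymbol\beta$ selects the $k$ worst scenarios of $\mathbf c^\top \mathbf X$, while $\eta$ and $\mathbf w$ represent (1) for $\mathbf c^\top\mathbf Y$.

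For $i\in[n]$ and distinct $s,t\in[m]$, the inequality of interest is

$$
\mathbf c^\top\mathbf y_s-\sum_{j\in[d]}(y_{sj}-y_{tj})\gamma_{ij}\ \ge\ \eta-w_s-w_t. \tag{2}
$$

### 2.2 The Facet Characterization

**THEOREM 2.1** *Let $B\subseteq\{0,1\}^n$ be nonempty, let $C\subset\mathbb R^d$ be a nonempty polytope, and let $\mathcal S=\mathcal S(B,C)$. For any $i\in[n]$ and distinct $s,t\in[m]$, inequality (2) is valid for $\mathcal S$. It defines a facet of $\operatorname{conv}(\mathcal S)$ if and only if both of the following conditions hold:*

*(i) $\beta_i$ takes both values $0$ and $1$ on $B$;*

*(ii) $\mathbf c^\top(\mathbf y_s-\mathbf y_t)$ takes both a positive and a negative value on $C$.*

PROOF. Given $\boldsymbol\beta\in B$, let $(a,b)=(s,t)$ if $\beta_i=0$, and $(a,b)=(t,s)$ if $\beta_i=1$. Since $\gamma_{ij}=\beta_ic_j$ on $\mathcal S$, inequality (2) reads there as

$$
\eta\le \mathbf c^\top\mathbf y_a+w_s+w_t. \tag{3}
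$$

It is valid because $\eta\le\mathbf c^\top\mathbf y_a+w_a$ and $w_b\ge0$.

Let $\mathcal T$ be the set of points of $\mathcal S$ at which (2) is tight, so that the face defined by (2) is $\operatorname{conv}(\mathcal T)$. Let $\pi$ be the projection that deletes $\eta$. On $\mathcal S$, we can always decrease $\eta$, so $\dim\pi(\mathcal S)=\dim\mathcal S-1$. On $\mathcal T$, equality in (2) makes $\eta$ an affine function of the other variables, so $\dim\pi(\mathcal T)=\dim\mathcal T$. Therefore,

$$
\text{(2) defines a facet}\quad\Longleftrightarrow\quad \pi(\mathcal S)\subseteq A:=\operatorname{aff}\pi(\mathcal T). \tag{4}
$$

*Sufficiency.* Fix $\boldsymbol\beta\in B$, and hence $(a,b)$. In the convex set $D=\{(\mathbf c,\mathbf w)\in C\times\mathbb R^m_+: w_b=0\}$, consider the subset

$$
U=\{(\mathbf c,\mathbf w)\in D:\ \mathbf c^\top\mathbf y_a+w_a<\mathbf c^\top\mathbf y_l+w_l\quad\forall\, l\ne a\}.
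$$

This subset is nonempty: by (ii), we can choose $\mathbf c\in C$ with $\mathbf c^\top\mathbf y_a<\mathbf c^\top\mathbf y_b$, set $w_a=w_b=0$, and make the other $w_l$ large. It is also open in $D$. A segment from a point of $U$ to any point of $D$ thus has an initial piece in $U$, which gives $D\subseteq\operatorname{aff}U$.

For $(\mathbf c,\mathbf w)\in U$, the choice $\eta=\mathbf c^\top\mathbf y_a+w_a$ is feasible and makes (3) tight. Hence the affine map $(\mathbf c,\mathbf w)\mapsto(\boldsymbol\beta\mathbf c^\top,\mathbf c,\boldsymbol\beta,\mathbf w)$ sends $U$ into $\pi(\mathcal T)$, and so it sends $D$ into $A$. It follows that $A$ contains $(\boldsymbol\beta\mathbf c^\top,\mathbf c,\boldsymbol\beta,\mathbf 0)$ for every $\mathbf c\in C$, and that $A$ is parallel to the $w_l$-axis for every $l\ne b$.

Now let $\boldsymbol\beta$ range over $B$. By (i), both $b=s$ and $b=t$ occur, so $A$ is parallel to all the $w_l$-axes. Thus $A$ contains $(\boldsymbol\beta\mathbf c^\top,\mathbf c,\boldsymbol\beta,\mathbf w)$ for all $\boldsymbol\beta\in B$, $\mathbf c\in C$ and $\mathbf w\in\mathbb R^m$, and (4) applies.

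*Necessity.* If (i) or (ii) fails, then $s$ and $t$ have a fixed ordering $(p,q)$ such that $\mathbf c^\top\mathbf y_p\le\mathbf c^\top\mathbf y_a$ throughout $\mathcal S$. Indeed, if (i) fails, take $p$ to be the constant value of $a$. If (ii) fails, take $p$ so that $\mathbf c^\top\mathbf y_p\le \mathbf c^\top\mathbf y_q$ on all of $C$. At every point of $\mathcal T$ we then have

$$
\mathbf c^\top\mathbf y_a+w_p+w_q=\eta\le\mathbf c^\top\mathbf y_p+w_p\le\mathbf c^\top\mathbf y_a+w_p,
$$

which forces $w_q=0$. So $w_q$ vanishes on $A$, whereas it can be increased freely in $\mathcal S$. By (4), inequality (2) does not define a facet. $\square$

Next, we specialize the theorem to obtain Propositions 3.1 and B.2 of Liu et al. (2017).

**COROLLARY 2.1** *Let $k\in[n]$, $i\in[n]$, and let $s,t\in[m]$ be distinct. Inequality (2) is valid for $\mathcal S(B_k,C_f)$. If $k<n$, then it defines a facet of the convex hull if and only if $y_{sj}<y_{tj}$ and $y_{sj'}>y_{tj'}$ for some $j,j'\in[d]$. If $k=n$, then it never defines a facet.*

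PROOF. Condition (i) holds for $B_k$ exactly when $k<n$. On $C_f$, the largest and smallest values of $\mathbf c^\top(\mathbf y_s-\mathbf y_t)$ are the largest and smallest components of $\mathbf y_s-\mathbf y_t$. $\square$

**REMARK 2.1** The original statement does not exclude the risk-neutral case $k=n$, but this exclusion is necessary. In that case $\beta_i=1$, and (2) is merely the sum of the constraints $\eta\le\mathbf c^\top\mathbf y_t+w_t$ and $0\le w_s$.

**REMARK 2.2** It suffices to check condition (ii) at the vertices of $C$. For example, the ordered preference set $\{\mathbf c\in C_f:c_1\ge\dots\ge c_d\}$ has the vertices $(1/j,\dots,1/j,0,\dots,0)$, $j\in[d]$. For this set and $B=B_k$ with $1\le k<n$, inequality (2) defines a facet exactly when the partial sums $\sum_{r\le j}(y_{sr}-y_{tr})$, $j\in[d]$, take both signs.

## 3. The Worst-case CVaR Model

In this section, we turn to the second model in Liu et al. (2017). Let $\Omega$ be a finite probability space, $Z$ a set of decisions, and $\mathbf G:Z\times\Omega\to\mathbb R^d$ an outcome mapping. Let $C\subseteq C_f$ be a nonempty polytope and $\alpha\in(0,1]$. The model is

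$$
\max_{\mathbf z\in Z}W(\mathbf z),\qquad W(\mathbf z)=\min_{\mathbf c\in C}\varphi(\mathbf z,\mathbf c),\qquad \varphi(\mathbf z,\mathbf c)=\mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf G(\mathbf z)). \tag{5}
$$

By (1), CVaR is concave and monotone, and adding a constant to its argument adds that constant to its value. In particular, $\varphi(\mathbf z,\cdot)$ is a finite concave function on $\mathbb R^d$, so it is continuous and attains its minimum on $C$.

### 3.1 Finite Convergence

The delayed cut generation algorithm maintains a nonempty finite set $\hat C\subseteq C$. Each iteration solves the master problem $\max_{\mathbf z\in Z}\min_{\mathbf c\in\hat C}\varphi(\mathbf z,\mathbf c)$, obtaining a solution $\mathbf z^*$ with value $\psi^*$. It then finds a minimizer $\mathbf c^*$ of $\varphi(\mathbf z^*,\cdot)$ over $C$. The algorithm stops if $\varphi(\mathbf z^*,\mathbf c^*)\ge\psi^*$, and otherwise adds $\mathbf c^*$ to $\hat C$.

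This is a cutting-set method in the sense of Mutapcic and Boyd (2009). Liu et al. (2017, Proposition 2.6) obtain finite convergence by sorting the scenarios and solving a further linear program that replaces $\mathbf c^*$ with a vertex. This step can be omitted because a concave function is constant on a face when it is minimized in the relative interior of that face, a classical fact (Rockafellar, 1970, Section 32).

**PROPOSITION 3.1** *Suppose that each master problem has an optimal solution. For any choice of the minimizers $\mathbf c^*$, the algorithm stops with an optimal solution of (5). The number of cuts added is at most the number of nonempty faces of $C$, and at most the number of vertices if every $\mathbf c^*$ is a vertex.*

PROOF. Suppose that $\mathbf c^*$ is added, and let $F$ be the face of $C$ that contains it in its relative interior. For any $\mathbf c\in F$, we can write $\mathbf c^*=\lambda\mathbf c+(1-\lambda)\mathbf c'$ with $\mathbf c'\in F$ and $0<\lambda<1$. Concavity and the minimality of $\mathbf c^*$ give $\varphi(\mathbf z^*,\mathbf c)=\varphi(\mathbf z^*,\mathbf c^*)<\psi^*$. Since $\varphi(\mathbf z^*,\cdot)\ge\psi^*$ on $\hat C$, the face $F$ misses $\hat C$ before the cut and meets it afterwards. No face can therefore occur twice, which proves both bounds. At termination, $W(\mathbf z^*)\ge\psi^*\ge W(\mathbf z)$ for all $\mathbf z\in Z$. $\square$

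### 3.2 Stochastic Pareto Optimality

For $\mathbf z,\mathbf z^*\in Z$, define $\boldsymbol\delta\in\mathbb R^d$ by $\delta_j=\min_{\omega\in\Omega}\{G_j(\mathbf z,\omega)-G_j(\mathbf z^*,\omega)\}$. In this notation, the definitions of Liu et al. (2017) based on statewise dominance take the following form. The point $\mathbf z^*$ is *weakly Pareto optimal* if no $\mathbf z$ gives $\delta_j>0$ for all $j$. It is *Pareto optimal* if no $\mathbf z$ gives $\boldsymbol\delta\ge\mathbf 0$ with $\boldsymbol\delta\ne\mathbf 0$.

The next result is their Proposition 2.2. Their proof is already short, and we only merge its three cases into one estimate.

**PROPOSITION 3.2** *Every optimal solution $\mathbf z^*$ of (5) is weakly Pareto optimal. It is Pareto optimal if every vector in $C$ is strictly positive, or if it is the unique optimal solution.*

PROOF. Let $\mathbf z\in Z$ give $\boldsymbol\delta\ge\mathbf 0$. Since $\mathbf G(\mathbf z)\ge\mathbf G(\mathbf z^*)+\boldsymbol\delta$, we have

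$$
W(\mathbf z^*)\ \ge\ W(\mathbf z)\ \ge\ W(\mathbf z^*)+\min_{\mathbf c\in C}\mathbf c^\top\boldsymbol\delta\ \ge\ W(\mathbf z^*).
$$

Thus $\mathbf z$ is optimal, and $\mathbf c^\top\boldsymbol\delta=0$ for some $\mathbf c\in C$. It follows that some $\delta_j$ is zero, and that $\boldsymbol\delta=\mathbf 0$ if this $\mathbf c$ is strictly positive. If the optimum is unique, then $\mathbf z=\mathbf z^*$, and again $\boldsymbol\delta=\mathbf 0$. $\square$

## 4. Conclusions

We prove the facet characterization of Liu et al. (2017), under the necessary restriction $k<n$, by deleting one variable and comparing two affine hulls. The argument does not use the dimension of the polyhedron, and it extends to every polytope of weights and every set of binary vectors. For the worst-case CVaR model, counting faces in place of vertices gives finite convergence without a vertex recovery step, provided that the master problems have optimal solutions.

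## Appendix A. The dimension of $\operatorname{conv}(\mathcal S(B_k,C_f))$

In this section, we correct Proposition B.1 of Liu et al. (2017). Its proof subtracts one dimension for each of the equations $\gamma_{ij}=\beta_ic_j$. These equations are nonlinear, and they do not carry over to the convex hull.

**PROPOSITION A.1** *If $1\le k<n$, then $\operatorname{conv}(\mathcal S(B_k,C_f))$ has dimension $nd+m$.*

PROOF. On this set, $\beta_i=\sum_j\gamma_{ij}$ and $kc_j=\sum_i\gamma_{ij}$, so deleting $\boldsymbol\beta$ and $\mathbf c$ preserves the dimension. We can always decrease $\eta$ and increase each $w_l$. Hence the dimension equals $m+1+\dim\Gamma$, where $\Gamma=\{\boldsymbol\beta\mathbf c^\top:\boldsymbol\beta\in B_k,\ \mathbf c\in C_f\}$.

Since $1\le k<n$, every difference of two unit vectors of $\mathbb R^n$ is a difference of two members of $B_k$. The members of $B_k$ also have a nonzero coordinate sum, so $B_k$ spans $\mathbb R^n$. As $C_f$ contains the unit vectors of $\mathbb R^d$, the set $\Gamma$ spans $\mathbb R^{n\times d}$. Finally, $\Gamma$ lies in the hyperplane $\sum_{i,j}\gamma_{ij}=k$, which misses the origin. Thus $\dim\Gamma=nd-1$. $\square$

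For $k<n$, a facet therefore contains $nd+m$ affinely independent points. The original proof lists $n+d+m-1$ points, which is fewer by $(n-1)(d-1)$. This difference is positive whenever the facet condition of Corollary 2.1 holds.
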